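# On the ultimate convergence rates for elitist isotropic algorithms and the choice of correlations between epochs

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isotropic algorithm moves from visited points along random directions whose joint law is rotation invariant. We determine, up to logarithmic factors, how many steps it needs to halve an arbitrary norm from the worst starting point, if it never accepts a point of more than twice the initial norm. The answer is $W=R\sqrt\Lambda$, where $R$ is the circumradius of the unit ball and $\Lambda$ is its first Dirichlet eigenvalue. The lower bound allows any correlation between directions and step sizes chosen by an oracle. The upper bound uses oracle step sizes. It is also attained by an elitist algorithm when a random line through the starting point enters the ball deeply enough, which is always so for quadratics. For a quadratic with matrix $A$, $W$ is of order $\mathrm{tr}(A^{1/2})/\sqrt{\lambda_{\min}(A)}$.

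We then replace the oracle by exact line searches. On smooth strongly convex functions with known condition number $\kappa$ in dimension $d$, an elitist isotropic algorithm needs only $\tilde O(d\sqrt\kappa)$ steps per halving, which is optimal up to logarithms. Finally, consider elitist rules that see a new direction only through the fitness along it. On the cigar function they need order $d\kappa$ steps with independent directions, whereas over-relaxation in one random basis needs $\tilde O(d\sqrt\kappa)$.

## 1 Introduction: what does isotropy cost away from the sphere

Teytaud, Gelly and Mary [17] showed that independent isotropic directions shrink the distance to the optimum by a factor no better than $1-O(1/d)$ per step, even with ideal step sizes; see also [3]. They then compared forms of isotropy inside one epoch, where the optimality of the regular simplex has recently been proved [1, 10]. They left aside correlations between epochs, as in Gauss–Seidel methods. Their bound also ignores the shape of the fitness, since their algorithm may cross arbitrarily bad regions.

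The known guarantees for elitist isotropic algorithms are much weaker than $1-O(1/d)$ per step. Halving takes order $d\kappa$ steps for the $(1+1)$-ES on some quadratics [2]. It takes $O(\mathrm{tr}A/\lambda_{\min})$ steps on a general quadratic [9], and $O(d\kappa)$ random line searches on smooth strongly convex functions [16]. Accelerated methods reach $d\sqrt\kappa$ [12], and $\mathrm{tr}(A^{1/2})/\sqrt{\lambda_{\min}}$ up to logarithms on quadratics [19]. However, they are not elitist, and they move along a momentum vector, which is not isotropic.

This raises two questions. (1) On a given fitness, what is the limit for all step-size rules and all forms of isotropy? (2) Can correlations between epochs gain more than a constant factor? For norms, the answer to (1) is the principal frequency of the level set times its radius. The answer to (2) depends on the step-size rule. With an oracle that may double the norm, they gain at most logarithms. With the usual elitist rules, they can gain about $\sqrt\kappa$.

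Several tools come from elsewhere. Section 2 uses chaining for small-ball probabilities [6] and their link with random sections [4]. The walk of Section 3 is close to online balancing, in particular to the stationary walks of [7] and the use of Fisher information in [15]. Section 4.1 simulates Nesterov's method [11]. Section 4.3 obtains Young's square-root gain for over-relaxation [18] with a spectral condition in place of a consistent ordering. For general matrices, the bounds we know of are linear in $\kappa$ [13].

Section 2 proves the lower bound and Section 3 the matching upper bounds. Section 4 removes the oracle and compares forms of isotropy.

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and the optimum of a norm or a quadratic is the origin. The letters $c,C$ denote positive absolute constants that may change from line to line, and $\tilde O$ hides powers of $\ln(2d\kappa)$.

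## 2 If the directions are isotropic

We consider algorithms of the following form, started at a deterministic point $X_0$.

- Random unit vectors $u_1,u_2,\dots$ are drawn from a joint law that is invariant under applying one orthogonal map to all of them.
- At step $n$, an index $p(n)<n$ and a real $\sigma_n$ are chosen, using any information, including future directions.
- The new point is $X_n=X_{p(n)}+\sigma_nu_n$. A discarded offspring corresponds to $\sigma_n=0$.

We call such an algorithm *isotropic*. This covers independent sampling, the randomly rotated stratified and antithetic samplings of [17], and any fixed sequence of directions subjected to one uniform rotation. The algorithm is *elitist* if $p(n)=n-1$ and the fitness never increases.

In Sections 2 and 3 the fitness is an increasing function of a norm $\|\cdot\|$ with unit ball $K$, and $\|X_0\|=1$. The algorithm is *confined* if $\|X_n\|\le2$ for all $n$. Elitist algorithms are confined.

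Let $r$ and $R$ be the inradius and circumradius of $K$. Let $\Lambda$ be the first Dirichlet eigenvalue of $-\Delta$ on $K$, with eigenfunction $\psi$ normalized in $L^2$ and extended by zero. Put
$$W=R\sqrt\Lambda .$$
This number is invariant under dilations, so in proofs we take $R=1$. For a symmetric matrix $M$, integration by parts gives
$$\mathrm{tr}\,M=-2\int\psi\,\langle Mx,\nabla\psi\rangle\le2\sqrt\Lambda\,\max_{x\in K}|Mx| .\tag{1}$$
Also, $K$ lies in a slab of half-width $r$. Taking $M=I$ and comparing with that slab gives, when $R=1$,
$$d\le2W,\qquad r\ge\frac{\pi}{2W}\ge\frac1W.\tag{2}$$

**Theorem 1 (the principal frequency limits every form of isotropy).** *Let $X_0$ be a point of $K$ with $|X_0|=R$, and let $N\le cW/\ln^4W$. Every confined isotropic algorithm satisfies*
$$P\Big(\min_{n\le N}\|X_n\|\le\tfrac12\Big)\le\tfrac14 .$$

**Proof.** We may assume that $W$ exceeds any given absolute constant, since otherwise a small $c$ forces $N=0$. We use two published facts on a standard Gaussian measure $\gamma$.

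- For closed symmetric convex sets, $\gamma(E\cap F)\ge\gamma(E)\gamma(F)$ [14].
- If such a set $E$ has the same measure as a symmetric slab $F$, then $\gamma(sE)\le\gamma(sF)$ for $0\le s\le1$ [5].

Let $g$ be a standard Gaussian vector, $\varphi(t)=-\ln P(\|g\|\le t)$ and $J=\lceil4\log_2W\rceil$.

**Lemma 1.** *There is $t\in[1/(2J),W^2]$ with $t^2\varphi(t)\ge W^2/(20J^3)$.*

*Proof of the lemma.* Let $q$ be the probability that Brownian motion from $0$ stays in the interior of $K$ until time $1$. Let $p_{1/2}$ be its free density at time $1/2$. By the Markov property, the Cauchy–Schwarz inequality and $\mathrm{vol}\,K\le2^d$,
$$q\le\|p_{1/2}\|_{L^2}\;e^{-\Lambda/4}\sqrt{\mathrm{vol}\,K}=(2\pi)^{-d/4}e^{-\Lambda/4}\sqrt{\mathrm{vol}\,K}\le e^{-W^2/4}.$$

For a lower bound, require that the increment over every dyadic interval of length $2^{-j}$, $1\le j\le J$, has norm at most $1/(2J)$. With $t_j=2^{j/2}/(2J)$, the first fact shows that this has probability at least $\exp(-\sum_j2^j\varphi(t_j))$. On this event, the linear interpolation on the grid of mesh $2^{-J}$ stays in $K/2$.

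The bridges between grid points are independent of the grid values. By (2), the probability that one of them reaches Euclidean length $r/2$ is at most
$$2^{J+1}d\,\exp\big(-2^Jr^2/(2d)\big)\le8W^5e^{-W/4}\le\tfrac12 .$$
Hence $4J^2\sum_jt_j^2\varphi(t_j)\ge W^2/4-\ln2\ge W^2/5$, and some $t_j$ is suitable. □

Put $e=X_0$, a unit vector. For a subspace $V$, let $h(V)=\max\{\langle v,e\rangle:v\in V\cap K\}\le1$.

**Lemma 2.** *There is $k\in\{1,\dots,d\}$ such that a uniform $k$-dimensional subspace satisfies $Eh(V)\le Ck\ln^4W/W$.*

*Proof of the lemma.* Take $t$ from Lemma 1.

Suppose first that $\varphi(t)\ge7\ln W$, and let $k=\lfloor\varphi(t)/(7\ln W)\rfloor$. The set $tK$ contains a centered cube of half-side $tr/\sqrt d\ge3W^{-2}$. So $\varphi(t)\le2d\ln W$, and $k\le d$.

Write $V=G\mathbb R^k$, with $G$ a standard Gaussian $d\times k$ matrix. Outside an event of probability $4/W^2$, its Hilbert–Schmidt norm is at most $W^2$, so that $\|Ga\|\le W^3|a|$ for all $a$. Take a $W^{-4}$-net of the unit sphere of $\mathbb R^k$ with at most $W^{5k}$ points. The probability that $\|Ga\|\le t$ at some net point is at most $W^{5k}e^{-\varphi(t)}\le W^{-2}$.

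Outside these two events, $\|Ga\|\ge t|a|/2$ for all $a$, and therefore $h(V)\le2|G^Te|/t$. Thus $Eh(V)\le2\sqrt k/t+5/W^2$. Lemma 1 gives $t\sqrt k\ge cW/\ln^2W$, which settles this case.

Suppose now that $\varphi(t)<7\ln W$. Then $t\ge cW/\ln^2W$. We take $k=1$, so that $h(V)=|\langle g,e\rangle|/\|g\|$. Lemma 1 also gives $\varphi(t)\ge W^{-3}$. Hence the slab with the same measure as $tK$ has half-width at most $z=3\sqrt{\ln W}$. By the second fact, $P(\|g\|\le x)\le zx/t$ for $x\le t$, and this bound is trivial for $x>t$.

Since $P(|\langle g,e\rangle|>z)\le W^{-2}$, we get $P(h(V)>s)\le z^2/(ts)+W^{-2}$. Integrating over $s\in[1/W,1]$ gives $Eh(V)\le2/W+z^2\ln W/t\le C\ln^4W/W$. □

We return to the theorem. A point of $K/2$ has Euclidean norm at most $1/2$.

If $N\le d/6$, reaching such a point requires the projection of $e$ on $\mathrm{span}(u_1,\dots,u_N)$ to have squared length at least $3/4$. By invariance, that squared length has mean at most $N/d$. Markov's inequality bounds the probability by $2/9$.

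If $N>d/6$, cut time into $\lceil N/k\rceil\le7N/k$ windows of $k$ steps. Let $V_m$ be the span of the directions in window $m$. Given its dimension, $V_m$ is uniform, so Lemma 2 bounds $Eh(V_m)$.

Every point created in window $m$ equals an older point plus a vector of $V_m$. That vector lies in $4K$, by confinement. So the running maximum of $\langle X_0-X_n,e\rangle$ grows by at most $4h(V_m)$ during the window. Its mean at time $N$ is at most $CN\ln^4W/W$, and it must reach $1/2$. Markov's inequality concludes. □

## 3 If the step size comes from an oracle

Here the step-size rule knows the norm and the optimum, as in [17]. For $0<\delta\le1/2$, call $X_0$ *$\delta$-accessible* if a uniform line through $X_0$ meets $(1-\delta)K$ with probability at least $9/10$. Elitist algorithms need some condition of this kind: at a vertex of the cube, a uniform line enters the cube with probability $2^{1-d}$.

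**Theorem 2 (the limit is attained).** *Let $\|X_0\|=1$.*

*(a) A confined algorithm with independent uniform directions reaches $K/2$ within $CW$ steps, with probability at least $3/4$.*

*(b) If $X_0$ is $\delta$-accessible, an elitist isotropic algorithm reaches $K/2$ within $CW\ln^2(2W/\delta)$ steps, with probability at least $1/2$.*

**Proof.** The first lemma moves a point at speed of order $1/\sqrt\Lambda$. The second makes the motion elitist.

**Lemma 3.** *Let $\|y_0\|\le1-\delta$, and let $g_n$ be independent standard Gaussian vectors. There is a walk $y_n=y_{n-1}+s_ng_n$, with $|s_n|\le1$ and $s_n$ not depending on future directions, such that:*

- *with probability at least $3/4$, it is in $K/5$ at a fixed time $N\le CW\ln(2/\delta)$;*
- *always, $\|y_{n-1}+ts_ng_n\|\le1-\delta'$ for $n\le N$ and $t\in[-1,2]$, where $\delta'=(\delta/2)^C$.*

*Proof of the lemma.* The walk runs in stages of $n_0=\lceil10^5W\rceil$ steps. It stops for good when a stage would start in $K/5$. Suppose that a stage starts at $y$, with *depth* $\eta=1-\|y\|<4/5$. Put
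$$e=-y/|y|,\qquad\varepsilon=\eta/100,\qquad s=\varepsilon/(100W).$$
Let $\psi_\varepsilon$ be the normalized eigenfunction of $\varepsilon K$, and draw $Y_0$ with density $\psi_\varepsilon^2$. We keep the current point in the form
$$y+ze+Y-Y_0,$$
starting from $z=0$ and $Y=Y_0$.

Given the next vector $g$, let $g^+$ be the one of $\pm g$ with $\langle g^+,e\rangle\ge0$. Let $\tilde g$ be $g^+$ or its mirror image in $e^\perp$, each with probability $1/2$. Then $\tilde g$ is standard Gaussian and independent of the past.

If $|\langle\tilde g,e\rangle|>2$, do nothing. Otherwise, accept the move $Y\to Y+s\tilde g$ by the Metropolis rule for $\psi_\varepsilon^2$. On acceptance, also increase $z$ by $2s\max(0,-\langle\tilde g,e\rangle)$. The current point then moves by exactly $sg^+$. The proposal is symmetric, so $Y$ keeps the density $\psi_\varepsilon^2$.

Given $w=s\tilde g$, the Metropolis rule rejects with probability
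$$\tfrac12\int|\psi_\varepsilon^2(x+w)-\psi_\varepsilon^2(x)|\,dx\le\|\partial_w\psi_\varepsilon\|_{L^2}.$$
The mean of this bound is at most $s\sqrt\Lambda/\varepsilon=1/100$. So with probability at least $0.9$ there are at most $n_0/10$ rejections.

A standard Gaussian lies in $[-2,-1]$ with probability above $0.135$. By Chebyshev's inequality, with probability at least $0.99$, at least $n_0/8$ proposals have $\langle\tilde g,e\rangle\in[-2,-1]$. Hence, with probability at least $0.89$, $z$ reaches $2sn_0/40\ge\eta/2$.

We freeze the current point for the rest of the stage as soon as $z\ge\eta|y|/2$, and call the stage a success. Since $|y|\ge1/(5W)$, we always have $z\le|y|$. The term $Y-Y_0$ has norm at most $2\varepsilon$. So the depth stays at least $0.98\eta$, and after a success it is at least
$$1-(1-\eta)(1-\eta/2)-2\varepsilon\ge1.08\eta .$$
Since $\|e\|\le W$, each step has norm at most $2\varepsilon+4sW\le3\varepsilon$. The extended segments in the statement thus have depth at least $0.95\eta$.

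Run $m=\lceil C\ln(2/\delta)\rceil$ stages. By Markov's inequality, at most $m/2$ of them fail, with probability at least $0.78$. As $1.08\times0.98>1.05$, the walk then reaches $K/5$. In all cases, the extended segments have depth at least $0.95\cdot0.98^m\delta$. □

Part (a) is Lemma 3 applied to the body $2K$, with $\delta=1/2$.

For part (b), the actual point will cross the level set back and forth, almost parallel to a fixed direction $u$. We call this *tacking*. Below, directions are given up to normalization.

**Lemma 4 (tacking).** *Let $\mathcal C$ be a convex body, $u$ a unit vector, and $v$ a vector not parallel to $u$. Assume that $y+t\sigma v$ is interior to $\mathcal C$ for all $t\in[-1,2]$. Let $H$ be the length of the chord $\mathcal C\cap(y+\mathbb Ru)$, and assume $|\sigma|\le2^JH$ for an integer $J\ge1$. For $j=J,J-1,\dots,-J$, present four times the pair of directions $u+2^jv$, $u-2^jv$.*

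*Starting from an end of the chord, one can move along these directions, always landing on $\partial\mathcal C$, and finish on a line $y+\sigma'v+\mathbb Ru$ with $|\sigma-\sigma'|\le2^{1-J}H$. The rule only needs to know where the presented lines meet $\partial\mathcal C$.*

*Proof of the lemma.* Assume $\sigma>0$, and use the coordinates $y+tv+su$. For $t\in[-\sigma,2\sigma]$, the section of $\mathcal C$ is $-\beta(t)\le s\le\alpha(t)$, with $\alpha$ and $\beta$ positive and concave. By concavity, each of them varies by at most a factor $2$ on $[0,\sigma]$. Therefore
$$\alpha(t)+\beta(t')\in[H/2,2H]\qquad\text{for }t,t'\in[0,\sigma].$$

The rule is to go to the point of $\partial\mathcal C$ on the line with the largest abscissa $t\le\sigma$. Let $\theta=2^j$, and suppose that $\sigma-t\ge2\theta H$.

From the lower boundary, the direction $u+\theta v$ meets the upper boundary at an abscissa in $[t+\theta H/2,t+2\theta H]$. Indeed, $s-\beta(t)-\alpha(t+\theta s)$ is nonpositive at $s=H/2$ and nonnegative at $s=2H$. From the upper boundary, that direction leaves the point on the upper boundary, and $u-\theta v$ gives the same advance.

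So each pair gains at least $\theta H/2$, unless the gap $\sigma-t$ falls below $2\theta H$. Four pairs reduce a gap of at most $4\theta H$ to at most $2\theta H$. Induction on $j$ concludes. □

Draw $u$ uniformly, and independently the vectors $g_n$. With probability at least $9/10$, the line $X_0+\mathbb Ru$ contains a point $y_0$ with $\|y_0\|\le1-\delta$. Compute the walk of Lemma 3 from $y_0$, without visiting it. Imitate its $n$-th step by Lemma 4, with $\mathcal C=K$, $v=g_n$ and $\sigma=s_n$. Finish with the direction $u$. The whole list of directions has a rotation invariant law.

After $n$ imitations, the actual point lies on $\partial K\cap(y_n'+\mathbb Ru)$, where $y'_n$ is the walk with the step sizes actually realized. As $H\le2$,
$$\|y_n'-y_n\|\le2^{2-J}W\sum_{i\le N}|g_i| .$$
With probability at least $9/10$, the sum is at most $10N\sqrt d$. Take $J=\lceil C\ln(2W/\delta)\rceil$, so that this error is below $\min(\delta'/2,1/10)$. By induction, the extended segments stay interior to $K$ and $H\ge\delta'/W\ge2^{-J}$. So Lemma 4 applies at every step.

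The last move goes to $y_N'$, which has norm at most $3/10$ if the walk succeeded. The total failure probability is at most $1/10+1/4+1/10$, and $O(NJ)$ directions are used. □

From now on, $A$ is a positive definite matrix with eigenvalues $a_1\le\dots\le a_d$, and $\kappa=a_d/a_1$ in the quadratic case.

**Corollary (quadratics).** *For $\|x\|^2=x^TAx$,*
$$\frac12\,\frac{\mathrm{tr}(A^{1/2})}{\sqrt{a_1}}\le W\le\frac\pi2\,\frac{\mathrm{tr}(A^{1/2})}{\sqrt{a_1}} .$$
*From the worst starting point, the best elitist isotropic algorithm with oracle step sizes halves the norm with probability $1/2$ in between $cW/\ln^4W$ and $CW\ln^2(2W)$ steps.*

**Proof.** We have $R=1/\sqrt{a_1}$. The lower bound on $W$ is (1) with $M=A^{1/2}$. For the upper bound, $K$ contains the box with half-sides $w_i=(\sqrt{a_i}\,\mathrm{tr}A^{1/2})^{-1/2}$, whose first eigenvalue is $\frac{\pi^2}{4}\sum_iw_i^{-2}$.

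Let $n$ be the unit normal to $K$ at $X_0$. The least squared norm on $X_0+\mathbb Ru$ is
$$1-\frac{\langle u,AX_0\rangle^2}{u^TAu}\le1-\frac{\langle u,n\rangle^2}{\kappa}.$$
A uniform unit vector satisfies
$$P\big(|\langle u,n\rangle|\ge1/(10\sqrt d)\big)\ge9/10.\tag{3}$$
So every starting point is $1/(200d\kappa)$-accessible. Since $d\kappa\le CW^3$, Theorems 1 and 2 give the result. □

On the sphere, $W$ is of order $d$, as in [17]. On the *cigar* $x_1^2/\kappa+x_2^2+\dots+x_d^2$, it is of order $d\sqrt\kappa$.

## 4 Black-box step sizes and a comparison among forms of isotropy

We now use exact line searches. At step $n$, the algorithm learns the function $t\mapsto f(X_{n-1}+tu_n)$.

### 4.1 Tacking works

**Theorem 3 (elitism and isotropy allow full acceleration).** *Let $f$ be $\mu$-strongly convex with $L$-Lipschitz gradient and minimum $f^*$, and let $\kappa=L/\mu$. There is an elitist isotropic algorithm that uses only $\mu$, $L$, its own directions and exact line searches, and that halves $f-f^*$ with probability at least $9/10$ in*
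$$Cd\sqrt\kappa\,\ln^2(2d\kappa)\ \text{ steps}.$$

By Theorem 1 applied to the cigar, this is optimal on the class up to logarithmic factors.

**Proof.** Draw a uniform orthonormal basis $b_1,\dots,b_d$. The first $d$ line searches give $\nabla f(X_0)$, without moving. Rescale so that $L=1$ and $|\nabla f(X_0)|=1$. Put
$$f_0=f(X_0),\qquad D_0=f_0-f^*\in[1/2,\kappa/2],\qquad\mathcal C=\{f\le f_0\}.$$
The diameter of $\mathcal C$ is at most $2\kappa$.

The actual point stays on $\partial\mathcal C$ until the last step. A *virtual point* lies inside $\mathcal C$, on the line through the actual point with direction $b_1$. One search along $b_1$ reads $f$ and $\partial_{b_1}f$ at the virtual point.

*Moving the virtual point.* A *round* presents, for $i=2,\dots,d$, the list of Lemma 4 with $u=b_1$ and $v=b_i$, followed by $b_1$. We take $J=\lceil C\ln(2d\kappa)\rceil$.

Suppose that the virtual point is at distance at least $s$ from $\partial\mathcal C$, and that a target is within $s/4$ of it. Changing one coordinate at a time, one round reaches the target with error at most $2^{2-J}\kappa\sqrt d$. This error can be made any fixed negative power of $2d\kappa$. Errors do not accumulate, because each round aims at a prescribed target.

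Call a segment *safe* if it joins the center $x$ of a ball contained in $\mathcal C$, of radius at most $3\sqrt\kappa$, to a point $y$ of that ball at distance at least $1/(200d\kappa)$ from its boundary. The targets $y+0.95^i(x-y)$ let us travel a safe segment, in either direction, in $O(\ln(2d\kappa))$ rounds.

At an end $y$ of a safe segment, one more round with very small moves gives finite differences in all coordinates. The realized increments are known exactly. We obtain a vector $G$ with $|G-\nabla f(y)|\le\varepsilon/(5\kappa)$, where $\varepsilon=1/(100\sqrt\kappa)$.

*The path.* Let $q=\sqrt\mu=1/\sqrt\kappa$ and $x_0=x_1=y_1=X_0-\nabla f(X_0)$. With $G_k$ the estimate at $y_k$, put
$$x_{k+1}=y_k-G_k,\qquad y_{k+1}=x_{k+1}+\tfrac{1-q}{1+q}(x_{k+1}-x_k),$$
for $k\le\lceil3\sqrt\kappa\rceil$. Define
$$Q_{k+1}(x)=f(y_k)+\langle G_k,x-y_k\rangle+\tfrac12|x-y_k|^2=Q_{k+1}(x_{k+1})+\tfrac12|x-x_{k+1}|^2 .$$
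Also let $Q_1(x)=f_0-\frac12+\frac12|x-x_1|^2$, so that $f\le Q_1$. For $|x-y_k|\le5\kappa$, smoothness and strong convexity give
$$f(x)-\varepsilon\le Q_{k+1}(x)\le f(x)+\tfrac{1-\mu}2|x-y_k|^2+\varepsilon.\tag{4}$$

Assume inductively that $x_k,y_k\in\mathcal C$. Then (4) yields
$$Q_{k+1}(y_{k+1})\le Q_{k+1}(x_k)\le f(x_k)+\tfrac12|x_k-y_k|^2+\varepsilon\le Q_k(y_k)+2\varepsilon .$$
Since $Q_1(y_1)=f_0-1/2$, the first two terms stay below $f_0-0.4$.

Consider the ball $\{Q_{k+1}\le f_0-1/8\}$, centered at $x_{k+1}$. As $|G_k|\le2\sqrt\kappa$, its radius is at most $3\sqrt\kappa$, and it lies within $5\kappa$ of $y_k$. By (4), it is contained in $\mathcal C$. It contains $x_k$ and $y_{k+1}$ at distance at least $1/(12\sqrt\kappa)$ from its boundary. This completes the induction, and shows that the path
$$y_k\to x_k\to x_{k+1}\to y_{k+1}$$
consists of safe segments.

To start, note that the unit ball centered at $x_1$ lies in $\mathcal C$. By (3), with probability at least $9/10$, the line $X_0+\mathbb Rb_1$ passes within $1-1/(200d)$ of $x_1$. Its closest point is joined to $x_1$ by a safe segment.

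*Convergence.* Let $x^*$ be the minimizer, and put
$$v_k=x_{k-1}+\frac{x_k-x_{k-1}}q,\qquad\Phi_k=f(x_k)-f^*+\frac\mu2|v_k-x^*|^2.$$
For $z=(1-q)x_k+qx^*$, we have
$$x_{k+1}-z=q(v_{k+1}-x^*),\qquad y_k-z=\frac{q}{1+q}\big(q(x_k-x^*)+(v_k-x^*)\big).$$
By (4), $\Phi_{k+1}\le f(z)-f^*+\frac{1-\mu}2|y_k-z|^2+2\varepsilon$. Convexity of the square and strong convexity of $f$ give
$$\tfrac{1-\mu}2|y_k-z|^2\le\tfrac\mu2(1-q)\big(q|x_k-x^*|^2+|v_k-x^*|^2\big),$$
$$f(z)-f^*\le(1-q)\big(f(x_k)-f^*\big)-\tfrac\mu2q(1-q)|x_k-x^*|^2 .$$
Hence $\Phi_{k+1}\le(1-q)\Phi_k+2\varepsilon$. As $\Phi_1\le2D_0$, the last value is at most $2e^{-3}D_0+0.1\le0.3D_0$.

Finally, move along $b_1$ to the virtual point near the last $x_k$. We have used $O(\sqrt\kappa\ln(2d\kappa))$ rounds of $O(dJ)$ steps each. The directions form a fixed list in the basis $(b_i)$, so the algorithm is isotropic. □

### 4.2 Independent directions are slow for the usual rules

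Call a step-size rule *blind* if it uses the new direction only through the function $t\mapsto f(X_{n-1}+tu_n)$, and does not use future directions. It may use the entire past, independent randomness, and even the optimum. This includes line searches and the $(1+1)$-ES with any step-size adaptation. The next theorem extends the kind of lower bound proved in [2] to all these rules.

**Theorem 4 (independence costs a full factor $\kappa$).** *Let $d\ge5$, let $f=\|\cdot\|^2$ be the cigar, and let $X_0$ lie on its first axis. Every elitist algorithm with independent uniform directions and a blind rule satisfies*
$$E\|X_n\|\ge\Big(1-\frac2{(d-3)\kappa}\Big)^n\|X_0\| .$$

**Proof.** Condition on the past and on the rule's own randomness. Write the current point as $(z,y)\in\mathbb R\times\mathbb R^{d-1}$ and the new direction as $(\xi,u')$. Condition also on $s=|\xi|$. Along the line, the fitness is $f(X_{n-1})+2at+bt^2$, where
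$$a=z\xi/\kappa+Z,\qquad Z=\langle y,u'\rangle,\qquad b=s^2/\kappa+1-s^2 .$$
Blindness and elitism give $\sigma_n=-F(a)/b$ for some function $F$ with $|F(a)|\le2|a|$.

The variable $Z$ is independent of the sign of $\xi$. If $y\ne0$, it has a symmetric density $p$ that is nonincreasing on $[0,\infty)$. For $w>0$, the difference $p(a-w)-p(a+w)$ then has the sign of $a$. Therefore
$$|EF(Z+w)-EF(Z-w)|\le2\int a\,\big(p(a-w)-p(a+w)\big)\,da=4w .$$
The same bound is immediate when $y=0$. With $w=|z|s/\kappa$, we obtain
$$|E(\sigma_n\xi\mid s)|\le\frac{2|z|}{\kappa}\,\frac{s^2}{1-s^2}.$$
Since $s^2$ has the law $\mathrm{Beta}(\frac12,\frac{d-1}2)$, the last fraction has mean $1/(d-3)$. Jensen's inequality gives
$$E|z+\sigma_n\xi|\ge\Big(1-\frac2{(d-3)\kappa}\Big)|z|.$$
To conclude, use $\|X_n\|\ge|z_n|/\sqrt\kappa$, with equality at $n=0$. □

### 4.3 Gauss–Seidel isotropy works

Draw one uniform orthonormal basis and cycle through it forever. A *sweep* is one pass through the basis. At each step, move $\omega$ times as far as the minimum on the line, with a constant $\omega\in(0,2)$. On a quadratic, this algorithm is isotropic, elitist and blind. Put
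$$\Gamma=\max_{2\le j\le d}\sqrt{\frac{j\,a_d}{d\,a_j}}\ \ge1 .$$
This number is bounded when the eigenvalues do not pile up near zero.

**Theorem 5 (correlation between epochs gives acceleration).** *Let $f(x)=\|x\|^2=x^TAx$, and assume $\mathrm{tr}A\ge Ca_d\ln d$. There is $\omega\in(0,2)$, depending only on the spectrum, with the following property. With probability at least $9/10$ over the basis, the norm is halved from every starting point within*
$$C\,\Gamma\,d\sqrt\kappa\,\ln d\,\sqrt{\ln(2\kappa)}\ \text{ steps}.$$

The cigar has $\Gamma=1$. So, up to logarithms, reusing the basis gains a factor $\sqrt\kappa$ over everything covered by Theorem 4. Whenever $\Gamma$ is bounded, $W$ is of order $d\sqrt\kappa$, and this algorithm meets the bound of Theorem 1 up to logarithms.

**Proof.** Normalize $a_d=1$ and put $\tau=\mathrm{tr}A/d$. Let $U$ be the matrix of the basis, and work in its coordinates. Write $B=U^TAU=D+B_-+B_-^T$, with $D$ diagonal and $B_-$ strictly lower triangular. Put $S=B_--B_-^T$.

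We use concentration of Lipschitz functions on the sphere and on $SO(d)$ [8, Chapter 5]: a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$. On $SO(d)$, the metric is the Hilbert–Schmidt one and $d\ge3$, which the trace assumption ensures.

The function $u\mapsto\sqrt{u^TAu}$ is $1$-Lipschitz, with mean square $\tau$. By the trace assumption, all diagonal entries of $D$ lie in $[\tau/2,2\tau]$ with probability at least $0.95$.

**Lemma 5.** *With probability at least $0.95$, we can write $S=T-T^T$ with $|Tx|\le\Theta\sqrt{f(x)}$ for all $x$, where $\Theta=C\Gamma\ln d\sqrt{\ln(2\kappa)}\ge1$.*

*Proof of the lemma.* Halving the index set recursively writes $S$ as a sum of $\lceil\log_2d\rceil$ matrices of operator norm at most $1$.

Fix unit vectors $v,w$. By the previous bound, $F(U)=(U^Tv)^TS\,(U^Tw)$ is $C\ln d$-Lipschitz in $U$. It is unchanged when a column of $U$ changes sign, so we may take $U\in SO(d)$. It changes sign when the order of the columns is reversed, so its mean is zero.

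Let $\Pi_k$ be the projection on the first $k$ eigenvectors of $B$. Apply concentration to all pairs from a $1/4$-net, of size at most $9^k$, of the unit sphere of the corresponding eigenspace of $A$. This gives
$$\|\Pi_kS\Pi_k\|_{\rm op}\le C\ln d\,\sqrt{k/d}$$
outside an event of probability $100^{-k}$. We assume this for all $k\ge2$. For $k=1$, the left side vanishes by antisymmetry.

For $0\le j\le\log_2\kappa$, let $P_j$ be the spectral projection of $B$ on $(2^{-j-1},2^{-j}]$, and let $P_{\ge j}=\sum_{i\ge j}P_i$. Define
$$T=\sum_j\big(P_{\ge j+1}+\tfrac12P_j\big)SP_j .$$
Then $T-T^T=S$. By the Cauchy–Schwarz inequality,
$$|Tx|\le\sum_j\|P_{\ge j}SP_{\ge j}\|_{\rm op}|P_jx|\le\Big(\sum_j2^{j+1}\|P_{\ge j}SP_{\ge j}\|_{\rm op}^2\Big)^{1/2}\sqrt{f(x)} .$$
If $P_{\ge j}$ has rank $k\ge2$, then $a_k\le2^{-j}$, so $2^jk/d\le\Gamma^2$. Each term of the last sum is thus at most $C\Gamma^2\ln^2d$. □

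Put $\nu=\Theta/\sqrt\kappa$, and define $\omega$ by $1/\omega=1/2+\nu/\tau$. Let $x_n$ be the point after $n$ sweeps, $\Delta_n=x_{n+1}-x_n$ and $m_n=(x_n+x_{n+1})/2$. The sweep equation $(D/\omega+B_-)\Delta_n=-Bx_n$ becomes
$$\Big(\frac\nu\tau D+\frac12S\Big)\Delta_n=-Bm_n.\tag{5}$$

Pairing (5) with $\Delta_n$ gives $f(x_n)-f(x_{n+1})=\frac{2\nu}\tau\Delta_n^TD\Delta_n\ge\nu|\Delta_n|^2$. Hence $\sum_n|\Delta_n|^2\le f(x_0)/\nu$.

Pairing (5) with $m_n$ and using $S=T-T^T$ gives
$$f(m_n)=H(x_n)-H(x_{n+1})+\Delta_n^TTm_n,\qquad H(x)=\frac{\nu}{2\tau}x^TDx+\frac12x^TTx .$$
We have $\Delta_n^TTm_n\le\frac12f(m_n)+\frac12\Theta^2|\Delta_n|^2$. Since $|x|^2\le\kappa f(x)$, we also have $H(x_0)-H(x_N)\le(\nu\kappa+\Theta\sqrt\kappa)f(x_0)$. Summing over $n<N$,
$$\sum_{n<N}f(m_n)\le\big(2\nu\kappa+2\Theta\sqrt\kappa+\Theta^2/\nu\big)f(x_0)=5\Theta\sqrt\kappa\,f(x_0).$$
By elitism, $f(x_N)\le\frac12\big(f(x_n)+f(x_{n+1})\big)\le f(m_n)+\frac14|\Delta_n|^2$ for $n<N$. Therefore $Nf(x_N)\le6\Theta\sqrt\kappa\,f(x_0)$, and $\lceil24\Theta\sqrt\kappa\rceil$ sweeps halve the norm. □

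## 5 Conclusion

For an algorithm that avoids much worse points, the cost of isotropy on a norm is $R\sqrt\Lambda$, up to logarithms. No stratified, antithetic or Gauss–Seidel scheme goes below it. On smooth strongly convex functions, an elitist black-box algorithm attains the resulting limit $d\sqrt\kappa$, again up to logarithms. For elitist blind rules on the cigar, correlation between epochs changes the exponent of $\kappa$ from $1$ to $1/2$.

These results have limits. Theorem 1 concerns halving from the worst starting point, so it restricts rates that are uniform in the starting point. An oracle may be faster once that first difficulty is passed. Theorems 1 and 2 assume symmetric convex level sets and leave logarithmic gaps. Theorems 3 and 5 count exact line searches, not single evaluations, and they use knowledge of the conditioning or of the spectrum.

Two questions are not settled here. Can independent directions replace tacking in Theorem 3? And can a blind elitist rule, with a suitable correlation between epochs, reach $\mathrm{tr}(A^{1/2})/\sqrt{a_1}$ on every quadratic?
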